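# Undecidable Estimates for Finite-Stage Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V^N$ be the $N$-stage value function of a stationary dynamic program with finitely many states and actions, rational data, positive transition probabilities and discount factor $\beta>0$. If $w$ is a rational solution of the optimality equation, then $V^N=w+\kappa\beta^N+o(\beta^N)$ for a constant $\kappa$. We prove that no algorithm decides, from the terminal reward, whether $\kappa=0$, or whether $V^N(s)\le w(s)$ for all $N$. For every $\beta$ this holds for a fixed program with five states, and for a fixed program whose only decision is between two actions in a single state. In these programs $w$ has several maximizers. If the maximizer is unique, then $\kappa$ is a computable rational number for $\beta\le1$, whereas both questions remain undecidable for each rational $\beta>1$. For each of the undecidable programs, deciding $V^N(s)>w(s)$ with $N$ in binary is EXPTIME-complete. The constant $\kappa$ can be transcendental.

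## 1. Introduction

A stationary dynamic program with horizon $N$ is solved by $N$ steps of value iteration, and for large $N$ one would like to avoid most of them. Hinderer [5] developed a theory of estimates for this purpose, in which discount factors $\beta\ge1$ are admitted. If $w$ solves the optimality equation, his estimates enclose $\beta^{-N}(V^N-w)$, for all $N\ge k$, in an interval computed from $k$ stages. For a finite program with positive transition probabilities these intervals shrink to a point $\kappa$, so that

$$V^N=w+\kappa\beta^N+o(\beta^N).\tag{1.1}$$

For $\beta<1$ the term $\kappa\beta^N$ is the first correction to the infinite-stage approximation. For $\beta>1$, the case of inflation, it governs the growth of the value itself.

One might expect that $\kappa$, like $w$, can be found by a finite procedure. One might also hope for a criterion which tells whether a simple estimate such as

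$$V^N(s)\le w(s)\qquad\text{for all }N\tag{1.2}$$

is true. We show that neither exists. In each of the following statements the program is fixed, its transition probabilities are rational and positive, and the input is a rational terminal reward.

(i) There is a program with *five states* for which, whatever the value of $\beta>0$, both $\kappa=0$ and (1.2) are undecidable. All its transition probabilities may be taken arbitrarily close to $1/5$.

(ii) The same two questions are undecidable for a program with *a single choice*: one state has two actions, and every other state has one.

(iii) In (i) and (ii) the function $w$ has several maximizers. If such ties are excluded, then $\beta=1$ is the exact boundary for the question $\kappa=0$. For $\beta\le1$ the turnpike argument computes $\kappa$. For each rational $\beta>1$ there is a program with a single choice and no tie at $w$ for which both questions are undecidable.

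For all these programs it is EXPTIME-complete to decide $V^N(s)>w(s)$ when the horizon is a further input, written in binary. We also show that, with five states, finite termination of value iteration is undecidable and $\kappa$ can be transcendental. None of this prevents the approximation of $\kappa$ with a prescribed absolute error, which the known estimates provide.

The difficulty lies in obtaining statements about the value itself. Differences $V^N(s)-V^N(s')$ are known to be capable of following a computation; cf. [2]. But every maximization then adds a convex term to all values. These terms accumulate to an unknown amount, which hides the outcome of the computation from any comparison with a given number. We arrange that they telescope to the square of the number that encodes the tape. The program carries this square along and subtracts it in advance, so that the cancellation is exact.

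Sections 2 and 3 contain the model and the earlier results. Section 4 establishes the telescoping identity. The programs are constructed in Sections 5 and 6, and the conclusions are drawn in Section 7. Section 8 illustrates the identity by an example with two states.

## 2. The Model

We consider a finite *state space* $S$, finite nonempty *action sets* $D(s)$, a *transition law* $q$, a *reward function* $r$, a *discount factor* $\beta>0$ and a *terminal reward* $V^0\in\mathbb R^S$. The maximal expected total discounted reward in $N$ stages is $V^N=U^NV^0$, where

$$Uv(s):=\max_{a\in D(s)}\Big[r(s,a)+\beta\sum_{s'\in S}q(s,a,s')\,v(s')\Big].\tag{2.1}$$

A decision function that attains the maximum in (2.1) for all $s$ is a *maximizer* of $v$. The *optimality equation* is $Uw=w$. (For $\beta=1$, a solution of $Uw=w+g$ with constant $g$ becomes a fixed point when $g$ is subtracted from $r$.) We call $q$ *positive* if all its values are positive.

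Numbers are identified with constant functions. We write $\|v\|$ for the maximum norm, $\operatorname{sp}v:=\max v-\min v$, and $h^+:=\max(h,0)$.

In the programs of Sections 5 and 6, $w=0$ is a fixed point and $V^0$ is the input. The input can be moved into the rewards if one prefers. Indeed, the program with terminal reward zero and rewards
$$r(s,a)+\beta\sum_{s'}q(s,a,s')V^0(s')-V^0(s)$$
has the value functions $V^N-V^0$ and the fixed point $w-V^0$.

## 3. A Review of Earlier Results

(i) Let $w$ be a fixed point of $U$. By Hinderer [5, Theorem 5.4],

$$\beta^{-k}\min(V^k-w)\le\beta^{-N}(V^N-w)\le\beta^{-k}\max(V^k-w),\qquad N\ge k.\tag{3.1}$$

By a result of Hübner, stated in [5, Lemma 6.4],

$$\operatorname{sp}(V^k-w)\le(\alpha\beta)^k\operatorname{sp}(V^0-w),\tag{3.2}$$

where $\alpha$ is the largest total variation distance between two of the distributions $q(s,a,\cdot)$. If $q$ is positive, then $\alpha<1$. Hence the intervals in (3.1) decrease to a point $\kappa$, which proves (1.1). We call $\kappa$ the *asymptotic constant*. For $\beta=1$ and general chain structure, see Schweitzer and Federgruen [12].

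(ii) The turnpike argument of Shapiro [13] and of Hinderer and Hübner [6] has the following consequence.

**PROPOSITION 3.1.** *Let the data be rational and $q$ positive, and let $w$ be a rational fixed point with a unique maximizer $f$. If $\alpha\beta<1$, in particular if $\beta\le1$, then $\kappa$ is rational and can be computed from the data and $w$.*

*Proof.* Choose a rational $\Delta>0$ such that, for $v=w$, every action other than $f(s)$ misses the maximum in (2.1) by at least $\Delta$. Then $f$ is a maximizer of every $v$ with $\beta\operatorname{sp}(v-w)<\Delta$. From (3.2) we compute a $k$ such that this applies to all $V^N$ with $N\ge k$.

Let $P$ be the transition matrix of $f$ and $\pi$ its stationary distribution. Then $V^N-w=(\beta P)^{N-k}(V^k-w)$, and therefore $\kappa=\beta^{-k}\pi(V^k-w)$. ∎

(iii) If there is no choice of actions, (1.2) is a positivity problem for a linear recurrence sequence; cf. Akshay et al. [1]. For rational data and at most five states it is decidable, by Ouaknine and Worrell [9]. To our knowledge the general case is open. Undecidability of value problems is familiar under partial observation; cf. Paz [11] and Madani, Hanks and Condon [8]. In our programs the state is observed.

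(iv) The complexity of stationary problems with a horizon written in binary was left open by Papadimitriou and Tsitsiklis [10]. Balaji et al. [2] proved that it is EXPTIME-complete to decide whether a given first action is optimal. Theirs is the closest earlier work. Their reduction compares two values that share an offset, and its number of states grows with the input. Theorem 7.1 below compares one value with zero in a fixed program.

Varonka and Watanabe [16] asked whether the iterates of a Bellman operator ever equal a given vector. They obtained decidability in dimension two, and in any dimension if the target is not the fixed point or is comparable with the initial vector. Corollary 7.2 shows that the unrestricted question is undecidable.

(v) Several of our tools have precedents. The coding of tapes by real numbers under piecewise affine maps is that of Koiran, Cosnard and Garzon [7] and of Siegelmann and Sontag [14]. Squares of such codes are updated linearly in the classical constructions for probabilistic automata [11]. Identity (4.5) is related to the expansion of a parabola in sawtooth functions used by Yarotsky [17]. The replacement of a network by one nonlinear element with delays occurs, with time-dependent weights, in Stelzer et al. [15].

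## 4. Computations Whose Offsets Telescope

**A.** We need machines that read their whole tape before returning to any part of it.

A *sweeping machine* has *letters* $1,\dots,g$ and finitely many *control states*, which we number $0,\ g+1,\ 2(g+1),\dots$. The sums $a=p+d$ of a control state $p$ and a number $d\in\{0,\dots,g\}$ are called *instructions*. They form a set $A=\{0,\dots,m-1\}$. To each instruction $a$ there belong a control state $p_a$, a word $\omega_a$ and an *output* $o(a)\in\{0,1\}$.

A *configuration* $(p,\xi,\eta)$ consists of a control state, an unread word $\xi$ and a written word $\eta$. There are two kinds of step.

* If $\xi=d\xi'$ with a letter $d$, the machine executes $a=p+d$ and passes to $(p_a,\xi',\omega_a\eta)$.
* If $\xi$ is empty, it executes $a=p$ and passes to $(p_a,\eta,\emptyset)$. Such an instruction is called a *turn*, and it ends a *sweep*.

The run on the *input* $\xi$ starts from $(0,\xi,\emptyset)$ and is infinite. We denote its instructions by $a_0,a_1,\dots$.

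**LEMMA 4.1.** *For each deterministic one-tape Turing machine there are a sweeping machine, a turn $a^*$ and a polynomial-time translation of inputs with the following properties.*

(i) *If an input of length $l$ is accepted after $T$ steps, the output 1 occurs within $O((l+T+1)^2)$ steps. If the input is not accepted, all outputs are 0.*

(ii) *The turn $a^*$ is executed iff the Turing machine halts and rejects.*

*Proof.* Write an instantaneous description of the Turing machine as a word between two end markers, with the scanned cell carrying the state. Pad the next description by a blank at either end. Each of its letters is determined by at most three consecutive letters of the present description. A finite control that remembers the last two letters read can therefore write it in one sweep. The word comes out reversed, and a second sweep, which only copies, restores the order. Thus $T$ steps require $2T$ sweeps, each of length $O(l+T+1)$.

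If the control has seen an accepting state, it gives the output 1 at the next turn. If it has seen a rejecting state, it ends the sweep with a turn $a^*$ that is used for no other purpose. In both cases it then copies forever with output 0. ∎

**B.** Fix a sweeping machine and a large rational number $\mu$, and put

$$\lambda:=\mu^2,\qquad\theta:=\lambda^{-2}=\mu^{-4}.$$

In Sections 4 to 6, the constants implied by $O(\cdot)$ depend on the machine only. We assume $\lambda\ge16g$.

For a word $\xi=\xi_1\cdots\xi_l$ let $[\xi]:=\sum_i\xi_i\lambda^{1-i}$, so that $0\le[\xi]\le2g$. The *code* of the configuration $(p,\xi,\eta)$ is

$$\zeta=(x,y,z):=\big(p+[\xi],\ [\eta],\ [\eta]^2\big).$$

All codes lie in the cube $[0,4m^2]^3$. If $a$ is the instruction to be executed, then

$$a\le x\le a+\tfrac18,\tag{4.1}$$

with $x=a$ in the case of a turn. Since $2ax-a^2=x^2-(x-a)^2$, it follows that

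$$2a'x-a'^2\le 2ax-a^2-\tfrac34\qquad\text{for all }a'\in A,\ a'\ne a.\tag{4.2}$$

The correct instruction is thus found by maximizing affine functions of the code.

For each $a\in A$ we define affine maps $F_a:\mathbb R^3\to\mathbb R^3$ and $e_a:\mathbb R^3\to\mathbb R$. If $a$ is not a turn, let $\nu:=[\omega_a]$, let $l$ be the length of $\omega_a$, and put

$$\begin{aligned}F_a(x,y,z)&:=\big(p_a+\lambda(x-a),\ \ \nu+\lambda^{-l}y,\ \ \nu^2+2\nu\lambda^{-l}y+\lambda^{-2l}z\big),\\ e_a(x,y,z)&:=\theta\big(o(a)-p_a^2-2p_a\lambda(x-a)\big).\end{aligned}\tag{4.3}$$

If $a$ is a turn, put

$$F_a(x,y,z):=(p_a+y,\,0,\,0),\qquad e_a(x,y,z):=\theta\big(o(a)-p_a^2-2p_ay-z\big).\tag{4.4}$$

In both cases let
$$\ell_a(x,y,z):=2ax-a^2+e_a(x,y,z).$$
The coefficients of $F_a$ are $O(\mu^2)$ and those of $e_a$ are $O(\mu^{-2})$, constant terms included.

**LEMMA 4.2.** *The codes $\zeta_t=(x_t,y_t,z_t)$ along any run satisfy $\zeta_{t+1}=F_{a_t}(\zeta_t)$ and*

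$$\ell_{a_t}(\zeta_t)=x_t^2-\theta x_{t+1}^2+\theta\,o(a_t).\tag{4.5}$$

*Proof.* The first assertion follows from $[d\xi']=d+[\xi']/\lambda$ and $[\omega_a\eta]=\nu+\lambda^{-l}[\eta]$.

Write $a=a_t$. If $a$ is not a turn, then $\theta\lambda^2=1$ gives
$$\theta x_{t+1}^2=\theta\big(p_a^2+2p_a\lambda(x_t-a)\big)+(x_t-a)^2 .$$
If $a$ is a turn, then $z_t=y_t^2$ and $x_t=a$ give
$$\theta x_{t+1}^2=\theta\big(p_a^2+2p_ay_t+z_t\big)+(x_t-a)^2 .$$
In both cases the right-hand side is $\theta o(a)-e_a(\zeta_t)+(x_t-a)^2$, and (4.5) follows. ∎

We record the outputs of a run in the numbers

$$\Omega_N:=\sum_{t<N}\theta^{t+1}o(a_t),\qquad\Omega:=\lim_{N\to\infty}\Omega_N.$$

Summation of (4.5) yields

$$\sum_{t<N}\theta^t\ell_{a_t}(\zeta_t)=x_0^2-\theta^Nx_N^2+\Omega_N.\tag{4.6}$$

In particular, if all outputs are 0, the infinite sum equals $x_0^2$, however complicated the run may be.

## 5. Programs with Five States

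For $\zeta=(x,y,z)$ write $\hat\zeta:=(x,y,z,1)$. Let $S=\{1,\dots,5\}$, and define $J:\mathbb R^4\to\mathbb R^S$ by

$$J\chi:=(\chi_1,\ \chi_2,\ \chi_3,\ \chi_4,\ -\chi_1-\chi_2-\chi_3-\chi_4).$$

Every $v\in\mathbb R^S$ has a unique representation $v=\sigma+J\chi$, in which $\sigma$ is the arithmetic mean of the values of $v$.

**THEOREM 5.1.** *Let a sweeping machine and $\varepsilon\in(0,1/5)$ be given. Let $\mu$ be sufficiently large, and put $\delta:=1/\mu$.*

(i) *There is a rational transition law on $S$, with $D(s)=A$ and $|q(s,a,s')-\frac15|<\varepsilon$, which has the following property. For $r=0$, any $\beta>0$ and any input, the terminal reward $V^0:=J\hat\zeta_0-\delta x_0^2$ yields*

$$\beta^{-N}V^N=\delta\,\Omega_N+\theta^N\big(J\hat\zeta_N-\delta x_N^2\big),\qquad N\ge0.\tag{5.1}$$

*In particular $\kappa=\delta\Omega$. The only maximizer of $V^N$ is $f\equiv a_N$.*

(ii) *For a prescribed turn $a^*$, the law can be modified, within the same bounds, as follows. If $a^*$ is never executed, (5.1) holds for all $N$. If it is first executed at step $t$, then (5.1) holds for $N\le t$, and $\beta^{-N}V^N=\delta\Omega_t$ for $N>t$.*

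*Proof.* (i) Let $\hat F_a:\mathbb R^4\to\mathbb R^4$ and $\hat\ell_a:\mathbb R^4\to\mathbb R$ be the linear maps with $\hat F_a\hat\zeta=\widehat{F_a(\zeta)}$ and $\hat\ell_a\hat\zeta=\ell_a(\zeta)$ for all $\zeta\in\mathbb R^3$. Define a linear map $P_a$ of $\mathbb R^S$ by

$$P_a(\sigma+J\chi):=\sigma+\delta\,\hat\ell_a\chi+\theta J\hat F_a\chi.\tag{5.2}$$

It fixes the constants, so its matrix has row sums 1. The coefficients of $\delta\hat\ell_a$ are $O(\mu^{-1})$, and those of $\theta\hat F_a$ are $O(\mu^{-2})$. Hence every entry of $P_a$ is $\frac15+O(\mu^{-1})$. For large $\mu$, the numbers $q(s,a,s'):=P_a(s,s')$ form a transition law with the stated bounds.

The functions $W^N:=\beta^{-N}V^N$ satisfy $W^{N+1}=\max_aP_aW^N$, where the maximum is taken separately in each state. Assume (5.1) for some $N$. Then $W^N=\sigma_N+\theta^NJ\hat\zeta_N$ with $\sigma_N:=\delta(\Omega_N-\theta^Nx_N^2)$. For every $a\in A$ and $s\in S$,

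$$\begin{aligned}P_aW^N(s)&=\sigma_N+\delta\theta^N\big[\ell_a(\zeta_N)+\mu^{-3}(J\hat F_a\hat\zeta_N)(s)\big]\\&=\sigma_N+\delta\theta^N\big[2ax_N-a^2+O(\mu^{-1})\big].\end{aligned}\tag{5.3}$$

The error term is uniform in $N$ and in the input, because all codes lie in a fixed cube. By (4.2), for large $\mu$ the maximum is attained in every state at $a=a_N$, and only there. Lemma 4.2 now gives

$$W^{N+1}=\sigma_N+\delta\theta^N\ell_{a_N}(\zeta_N)+\theta^{N+1}J\hat\zeta_{N+1}=\sigma_{N+1}+\theta^{N+1}J\hat\zeta_{N+1}.$$

This completes the induction.

(ii) Replace $\hat F_{a^*}$ and $e_{a^*}$ by zero. The bounds on the entries and the estimate (5.3) remain valid, so the induction works up to $N=t$, and $a^*$ is then the maximizing action. Since $x_t=a^*$, we have $\ell_{a^*}(\zeta_t)=x_t^2$. Hence $W^{t+1}$ is the constant $\delta\Omega_t$, and constants are fixed by every $P_a$. ∎

## 6. Programs with a Single Choice, and Inflation

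**A.** We first replace the choice among $m$ instructions by a scalar recurrence that takes one positive part per step. Its coefficients must be small, and the sum of its terms must still be known.

**LEMMA 6.1.** *For each sweeping machine there is a positive integer $G$ with the following property. Let $\mu$ be sufficiently large, let $L$ be a positive integer, and put $K:=2^{G+1}L$. Then there are rational numbers $H$, $c_1,\dots,c_{2K}$ and $b_1,b_2,\dots$, independent of the input, with*

$$\sum_l|c_l|=O(\mu^{-1}),\qquad b_{t+K}=\theta b_t,$$

*and initial values $u_{1-2K},\dots,u_0$, which are fixed rational affine functions of $x_0$, such that for every input the solution of*

$$u_t=h_t^+,\qquad h_t:=b_t+\sum_{l=1}^{2K}c_lu_{t-l},\qquad t\ge1,\tag{6.1}$$

*satisfies*

$$\sum_{t\ge1}u_t=x_0^2+\frac{14H}{1-\theta}+\Omega.\tag{6.2}$$

*Moreover, $\theta^{-t/K}|h_t|$ lies between two positive constants that depend neither on $t$ nor on the input.*

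*Proof.* (a) A *gate* is the positive part of an affine expression, called its *argument*. We carry out step $j$ of the machine by a *round* of gates, arranged in two layers. Write $\zeta=(x,y,z)=\zeta_j$ and $a=a_j$.

The first layer consists of
$$X_i:=\big(x-i+\tfrac34\big)^+,\qquad X_i':=\big(x-i+\tfrac14\big)^+,\qquad1\le i<m.$$
By (4.1), both arguments are at least $\frac14$ if $i\le a$, and at most $-\frac18$ if $i>a$. The sum of this layer is therefore
$$\sum_{i=1}^a(2x-2i+1)=2ax-a^2.$$
Put $I_i:=2(X_i-X_i')$, $I_0:=1$ and $I_m:=0$. Then $I_{a'}-I_{a'+1}$ is 1 for $a'=a$ and 0 for all other $a'\in A$.

For the second layer we use seven families $\varphi=(\varphi_{a'})_{a'\in A}$ of affine functions. One is $(e_{a'})$. The other six are $(\pm\mu^{-3}F_{a',k})$, where $k=1,2,3$ indexes the coordinates. All coefficients are $O(\mu^{-1})$. Hence there is a positive rational $H=O(\mu^{-1})$ such that $|\varphi_{a'}|\le H$ on the cube containing the codes. The gates are

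$$Y_{\varphi,a'}:=\big(\varphi_{a'}(\zeta)-2H+4H(I_{a'}-I_{a'+1})\big)^+.$$

The argument is at least $H$ for $a'=a$ and at most $-H$ otherwise. Thus
$$Y_\varphi:=\sum_{a'}Y_{\varphi,a'}=2H+\varphi_a(\zeta).$$
The terms $\varphi_a(\zeta)$ of the six signed families cancel in pairs. Consequently,

$$\text{the sum of all gates in round } j \text{ is }\ \ell_{a_j}(\zeta_j)+14H.\tag{6.3}$$

Furthermore, each coordinate of the next code has two representations, one for each sign:

$$\zeta_{j+1,k}=\pm\mu^3(Y_\varphi-2H),\qquad\varphi=(\pm\mu^{-3}F_{a',k})_{a'\in A}.\tag{6.4}$$

To make (6.4) valid for $j=-1$, we assign in round $-1$ the value $2H\pm\mu^{-3}\zeta_{0,k}$ to the gate $Y_{\varphi,0}$ of the corresponding family, and the value 0 to all other gates.

(b) In the argument of each gate, replace the coordinates of $\zeta_j$ by expressions (6.4) from the preceding round. Always use a family to which the gate does not itself belong. Number the gates $1,\dots,G$, beginning with the first layer, and let $E_j(i)$ be the value of gate $i$ in round $j$. We obtain

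$$E_j(i)=\Big(\gamma_i+\sum_{k<i}\gamma_{ik}E_j(k)+\sum_{k\ne i}\gamma'_{ik}E_{j-1}(k)\Big)^+,\qquad j\ge0.\tag{6.5}$$

The coefficients are rational and independent of $j$ and of the input. They satisfy $\gamma_{ik}=O(\mu^{-1})$ and $\gamma'_{ik}=O(\mu^3)$. The number $G$ depends on the machine only.

(c) We evaluate gate $i$ of round $j$ at the time $t(j,i):=jK+2^iL$. Define
$$u_{t(j,i)}:=\theta^jE_j(i)\qquad(j\ge-1),$$
and $u_t:=0$ at all other times $t>-2K$. Put

$$c_l:=\begin{cases}\gamma_{ik},&l=(2^i-2^k)L,\ \ k<i,\\ \theta\gamma'_{ik},&l=K+(2^i-2^k)L,\ \ k\ne i,\\0,&\text{otherwise.}\end{cases}$$

A nonzero difference $2^i-2^k$ determines $i$ and $k$, and $|2^i-2^k|L<K/2$. So the definition is unambiguous. For the same reason, each listed lag connects only the intended ordered pair of gates, in the intended rounds. There are at most $2G^2$ nonzero coefficients, each of size $O(\mu^{-1})$.

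Put $b_{t(j,i)}:=\theta^j\gamma_i$. Then, at the time $t(j,i)$, equation (6.1) is (6.5) multiplied by $\theta^j$.

At the remaining times $t\in(jK,(j+1)K]$ put $b_t:=-M\theta^j$. Here $M$ is a rational number that exceeds by at least 1 all the quantities $\theta^{-j}|\sum_lc_lu_{t-l}|$. It can be chosen independently of $t$ and of the input, because the gate values are bounded. At these times $h_t\le-\theta^j$, so (6.1) holds again.

The arguments of the gates are bounded, and have absolute value at least $\min(\frac18,H)$. This proves the assertion about $h_t$. Finally, (6.2) follows from (6.3) and (4.6). ∎

**B.** We now realize (6.1) as a value iteration.

**THEOREM 6.2.** *Let a sweeping machine and a rational $\beta>1$ be given. There are a positive rational transition law on a finite state space, a state $s_0$, and positive constants $\theta<1$, $\delta$, $C$, $\Delta$ with the following properties.*

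(i) *One state has two actions, and every other state has one.*

(ii) *Let the second action in that state have the reward $-r_0$, where $r_0\in\{0,1\}$, and let all other rewards be zero. From each input of the machine one can compute in polynomial time a rational $V^0$ such that*

$$\|V^N-\delta\Omega\beta^N\|\le C,\qquad V^N(s_0)\le\delta\Omega\beta^N,\qquad N\ge0.\tag{6.6}$$

(iii) *For these terminal rewards, the values of the two actions differ by at least $\Delta$ at every stage.*

*Proof.* (a) We apply Lemma 6.1 with a large $L$ and with $\mu:=\beta^{K/4}$. This number is rational, and $\theta=\beta^{-K}$.

The states are a reference state $0$, a line $1,\dots,2K$, a ring $\bar1,\dots,\bar K$ with indices taken modulo $K$, and $s_0$. Their number is $n=3K+2$. Put $\tau:=1-1/n$. For large $L$ we have $1/\beta\le\tau$.

Let $R$ be the matrix whose only nonzero entries are

$$R(i+1,i)=\tau\quad(1\le i<2K),\qquad R(\bar i,\overline{i+1})=1/\beta,\qquad R(s_0,s_0)=1/\beta.$$

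Define $B(s,s'):=R(s,s')+n^{-2}$ for $s'\ne0$, and choose $B(s,0)$ so that the row sums are 1. Then $B(s,0)\ge1-\tau-(n-1)n^{-2}=n^{-2}$. Thus $B$ is stochastic, with all entries at least $n^{-2}$. It is the transition matrix of the first action. For $v\in\mathbb R^S$ and $Z:=v-v(0)$ we have

$$Bv-(Bv)(0)=RZ.\tag{6.7}$$

Next consider the linear form

$$\psi(v):=\sum_{l=1}^{2K}c_l\tau^{1-l}Z(l)+\mu^{-1}Z(\bar1).$$

It vanishes on constants. Since $\tau^{1-l}<3$, its coefficients as a function of $v$ are $O(\mu^{-1})$. As $L$ increases, $\mu$ grows exponentially and $n$ linearly. We fix $L$ so large that these coefficients are smaller than $n^{-2}$ in absolute value. Then $B(1,\cdot)+\psi$ is a positive probability vector. We take it as the transition law of the second action in state 1.

(b) Put $W^N:=\beta^{-N}V^N$ and $Z^N:=W^N-W^N(0)$. Value iteration becomes

$$W^{N+1}=BW^N+\big(\psi(W^N)-r_0\beta^{-N-1}\big)^+\,\mathbf 1_{\{1\}},\tag{6.8}$$

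where $\mathbf 1_{\{1\}}$ is the indicator function of state 1. We prescribe

$$Z^0(l):=\tau^{l-1}u_{1-l},\qquad Z^0(\bar i):=\mu\beta^{i-1}\big(b_i+r_0\beta^{-i}\big),\qquad Z^0(s_0):=-M',$$

with $M'$ to be chosen below. The expression for $Z^0(\bar i)$ has period $K$ in $i$. By (6.7) and (6.8), therefore,

$$\mu^{-1}Z^N(\bar1)=b_{N+1}+r_0\beta^{-N-1},\qquad Z^N(s_0)=-M'\beta^{-N}.$$

We claim that $Z^N(l)=\tau^{l-1}u_{N+1-l}$ for $1\le l\le2K$. If this holds for some $N$, then

$$\psi(W^N)-r_0\beta^{-N-1}=h_{N+1}.\tag{6.9}$$

Row 1 of $R$ is zero, so $Z^{N+1}(1)=u_{N+1}$. Also $Z^{N+1}(l+1)=\tau Z^N(l)$. The claim follows by induction.

By (6.9), the values of the two actions differ by $\beta^{N+1}|h_{N+1}|$. Hence Lemma 6.1 gives (iii). It also shows that $\beta^NZ^N$ is bounded on the line and on the ring, uniformly in $N$, in the input and in $M'$. We fix a rational $M'$ larger than this bound. Then every $W^N$ attains its minimum at $s_0$, and $\operatorname{sp}V^N$ is uniformly bounded.

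(c) Let $\pi$ be the stationary distribution of $B$, which is positive and rational, and put $\delta:=\pi(1)$. The value $V^0(0)$ is still free. We choose it so that

$$\pi V^0=-\delta\Big(x_0^2+\frac{14H}{1-\theta}\Big).$$

Then $V^0$ is a fixed rational affine function of $(x_0,x_0^2)$, and so is computable in polynomial time. From (6.8), (6.9) and (6.2) we get

$$\pi W^N=\pi V^0+\delta\sum_{t=1}^Nu_t=\delta\Omega-\delta\sum_{t>N}u_t.$$

The last sum is nonnegative and at most a constant multiple of $\beta^{-N}$. Since $W^N(s_0)\le\pi W^N$ and $\operatorname{sp}V^N$ is bounded, (6.6) follows. ∎

*Remark.* For $r_0=1$ the fixed point $w=0$ has a unique maximizer, namely never to pay for the second action. Nevertheless it is strictly optimal to pay at infinitely many stages, and these stages determine the whole sequence $(a_j)$. The turnpike argument of Proposition 3.1 thus fails for this program.

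## 7. Consequences for Estimates

**A.** Fix a universal Turing machine that simulates every machine with a polynomial loss of time, and accepts or rejects as the simulated machine does. Pass to a sweeping machine by Lemma 4.1. We obtain three programs.

* **Program I** is that of Theorem 5.1(ii), with $\theta<\varepsilon$ and $s_0:=5$. The discount factor $\beta>0$ is arbitrary.
* **Program II** has $r_0=0$ and the transition law that Theorem 6.2 provides for the discount factor 2. We use it with an arbitrary $\beta>0$, which only multiplies $V^N$ by $(\beta/2)^N$.
* **Program III** is that of Theorem 6.2 for a given rational $\beta>1$ and $r_0=1$.

In each case $q$ is positive and rational, and $w=0$ is a fixed point. In Program III this fixed point has a unique maximizer.

**THEOREM 7.1.** *For each of the Programs I, II and III, with its discount factor fixed, the following holds.*

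(i) *No algorithm decides, for a given rational $V^0$, whether $\kappa=0$. The same is true of the question whether $\kappa>0$, and of the question whether $V^N(s_0)\le0$ for all $N$.*

(ii) *Given a rational $V^0$ and a horizon $N$ in binary, it is EXPTIME-complete to decide whether $V^N(s_0)>0$.*

(iii) *If $\beta>1$, it is EXPTIME-hard even to distinguish $V^N(s_0)\le0$ from $V^N(s_0)\ge\beta^{N/2}$.*

*Proof.* For the terminal rewards that encode inputs, Theorems 5.1 and 6.2 give $\kappa=\delta\Omega$ and

$$\|\beta^{-N}V^N-\kappa\|\le C\rho^N,\qquad\beta^{-N}V^N(s_0)\le\kappa,\tag{7.1}$$

with $C$ independent of the input. Here $\rho$ equals $\theta$, $1/2$ and $1/\beta$, respectively. For Program I we use that $J\hat\zeta_N(5)<0$, and that a run which executes $a^*$ has only outputs 0.

(i) If the input is accepted, then $\kappa>0$, and by (7.1) we have $V^N(s_0)>0$ for large $N$. Otherwise $\kappa=0$ and $V^N(s_0)\le0$ for all $N$. Acceptance by a universal machine is undecidable.

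(ii) In Programs I and II the sign of $V^N$ does not depend on $\beta$, so we may take $\beta$ rational. Exact value iteration takes time polynomial in $N$ and in the length of $V^0$. Hence the problem lies in EXPTIME.

Conversely, consider a language in EXPTIME and an instance of length $l$. By Lemma 4.1 there is a polynomial $p$ such that the corresponding run gives the output 1 before step $T:=2^{p(l)}$ if the instance belongs to the language, and never otherwise. Thus $\kappa\ge\delta\theta^T$ in the first case, and $\kappa=0$ in the second.

Choose an integer $M$, independent of the instance, such that $C\rho^{MT}\le\delta\theta^T/2$ for all $T\ge1$. Put $N:=MT$. This number has polynomial length. By (7.1), $V^N(s_0)\ge\beta^N\delta\theta^T/2$ in the first case, and $V^N(s_0)\le0$ in the second.

(iii) Enlarge $M$ so that also $\beta^{MT/2}\delta\theta^T/2\ge1$ for all $T\ge1$. ∎

*Remark 1.* The false instances of (1.2) can be enumerated by value iteration. By part (i), the true instances cannot be enumerated. Hence every sound and effective system of rules for deriving estimates misses some true estimate of the form (1.2), already for Program I.

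*Remark 2.* A guarantee on the relative error requires an enclosing interval that avoids the origin; cf. [5, Lemma 4.1]. If $\kappa\ne0$, the interval in (3.1) does so from some $k$ on. By part (i), the first such $k$ is not bounded by any computable function of $V^0$.

**B.** Several questions about the convergence of value iteration are undecidable as well.

**COROLLARY 7.2.** *For Program I, no algorithm answers any of the following questions for a given rational $V^0$.*

(i) *For fixed $\beta\in(1,1/\varepsilon)$: does $(V^N)$ have a finite limit?*

(ii) *For fixed $\beta<1$: is the rate of convergence $\limsup_N\|V^N-w\|^{1/N}$ equal to $\beta$ or at most $\varepsilon\beta$, given that one of the two holds?*

(iii) *For fixed $\beta>0$: is $V^N=w$ for some $N$?*

*Proof.* By (7.1), $\|V^N-\kappa\beta^N\|\le C(\varepsilon\beta)^N$. Hence an answer to (i) or (ii) decides whether $\kappa=0$ for an encoded input.

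If $a^*$ is never executed, then by (5.1) no $V^N$ is constant. If it is executed, then $V^N=0$ from the next stage on. So an answer to (iii) decides whether the universal machine rejects. ∎

Nor is there an algebraic description of $\kappa$.

**COROLLARY 7.3.** *There is a program with five states, four actions, $r=0$, a positive rational transition law and a rational terminal reward, whose asymptotic constant with respect to $w=0$ is transcendental.*

*Proof.* Take one letter and the control states 0 and 2, so that $A=\{0,1,2,3\}$. Let $\omega_1=111$, $\omega_3=1$, $p_1=p_3=2$ and $p_0=p_2=0$. Let the output be 1 for instruction 2 only.

On the input $11$, each sweep lengthens the word by two letters. The sweeps take $3,5,7,\dots$ steps, so that $\Omega=\sum_{j\ge2}\theta^{j^2-1}$. By Duverney, Nishioka, Nishioka and Shiokawa [4], the number $\sum_{j\ge1}\theta^{j^2}$ is transcendental for every algebraic $\theta$ with $0<|\theta|<1$. Now apply Theorem 5.1(i). ∎

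By the Tarski–Seidenberg theorem, no finite system of polynomial equations and inequalities with rational coefficients, in the data and in auxiliary unknowns, can therefore characterize $\kappa$ for all programs of this size.

**C.** Since (1.2) bounds a maximum from above, it can be expressed by linear inequalities alone. This has a consequence for *linear-constraint loops*, in which a vector is repeatedly replaced by any successor that satisfies a fixed finite system of linear inequalities. Ben-Amram, Genaim and Masud [3] proved that termination over the integers is undecidable when one irrational coefficient is allowed, and left rational coefficients open. The next result concerns a prescribed initial vector. It says nothing about termination from all initial vectors.

**COROLLARY 7.4.** *There is a convex polyhedron $Q\subset\mathbb R^5\times\mathbb R^5$, defined by inequalities with integer coefficients, for which the following is undecidable: given $v_0\in\mathbb Z^5$, is there an infinite sequence $(v_N)$ with $(v_N,v_{N+1})\in Q$ for all $N\ge0$? This holds whether the $v_N$ range over $\mathbb Z^5$, $\mathbb Q^5$ or $\mathbb R^5$.*

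*Proof.* Let $\beta$ be a common denominator of the transition probabilities of Program I, and put
$$Q:=\{(v,v'):\ v(5)\le0,\ \ v'\ge\beta P_av\ \text{ for all }a\in A\}.$$
Multiplying $V^0$ by a positive integer does not affect the validity of (1.2), so we may assume that $v_0:=V^0$ is integral.

Since $U$ is isotone, every admissible sequence satisfies $v_N\ge V^N$. Its existence therefore implies $V^N(5)\le0$ for all $N$. Conversely, if these inequalities hold, then $(V^N)$ is itself an admissible sequence of integer vectors. Theorem 7.1(i) completes the proof. ∎

## 8. Numerical Example

The mechanism of Lemma 4.2 can be seen in a program with two states and $\beta=4$. In state 1 the reward is 1, and the next state is chosen by a fair coin. In state 2 the reward is $-3$, and the decision maker chooses the next state. Thus

$$Uv(1)=1+2\big(v(1)+v(2)\big),\qquad Uv(2)=-3+4\max\big(v(1),v(2)\big).$$

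This transition law is not positive, but the program can be solved directly. Let $\sigma_N$ be the mean of the two values of $V^N$, and put $x_N:=V^N(1)-V^N(2)$. Then

$$x_{N+1}=4-2|x_N|,\qquad\sigma_{N+1}=4\sigma_N-1+|x_N|.$$

The differences follow the tent map, which maps $[-4,4]$ onto itself, and their signs give the optimal decisions. The convex terms $|x_N|$ accumulate in $\sigma_N$. They telescope, since

$$\sigma_{N+1}+\tfrac1{16}x_{N+1}^2=4\big(\sigma_N+\tfrac1{16}x_N^2\big).$$

For $|x_0|\le4$ we conclude that $V^N-4^N\kappa$ is bounded, where

$$\kappa=\sigma_0+\tfrac1{16}x_0^2.$$

Table 1 shows the first stages for $V^0=(0.1,\ 0)$.

**TABLE 1**

| $N$ | $V^N(1)$ | $V^N(2)$ | $x_N$ | $4^N\kappa$ |
|---|---|---|---|---|
| 0 | 0.1 | 0 | 0.1 | 0.050625 |
| 1 | 1.2 | −2.6 | 3.8 | 0.2025 |
| 2 | −1.8 | 1.8 | −3.6 | 0.81 |
| 3 | 1.0 | 4.2 | −3.2 | 3.24 |
| 4 | 11.4 | 13.8 | −2.4 | 12.96 |
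| 5 | 51.4 | 52.2 | −0.8 | 51.84 |
| 6 | 208.2 | 205.8 | 2.4 | 207.36 |

Every $V^N$ is a piecewise linear function of the terminal reward, yet on the strip $|x_0|\le4$ the asymptotic constant is a quadratic one. For terminal rewards on the arc $\kappa=0$, the values remain bounded in spite of inflation. In Section 5 the encoded inputs lie on a parabola of the same kind, and $\kappa$ vanishes at such a point exactly when the machine never gives the output 1.
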